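# Lasso Selection Under Linearly Dependent Covariates: Optimality of Independence for Random Supports and Universality at the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent covariates are commonly regarded as the most favorable case for variable selection by the lasso. We prove this within the model $X=AZB$, for signals with random support and signs.

Let $Z$ be Gaussian, and let the expected sparsity $k$ satisfy $\sqrt n\le k=o(n)$, $2k\le d$ and $\log d=k^{o(1)}$. Consider the probability that the lasso solution is unique, finds every true sign, and has at most $m$ false positives, with $m$ fixed. For all mixing matrices, independent noise, signal magnitudes and deterministic penalties, this probability is asymptotically bounded by an explicit Poisson probability. The i.i.d. design attains the bound for strong signals. Under linear sparsity, full power costs order $k$ false positives for every $A$ and $B$.

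We also prove that the probability of sign recovery for strong signals is universal over sub-Gaussian $Z$, even inside the critical window. This part needs Gaussian noise, a bounded nondegenerate $A$, and mildly conditioned active columns.

## 1. Introduction

A basic task in high-dimensional regression is to find the support of $\beta^\star\in\mathbb R^d$ from

$$y=X\beta^\star+\xi\in\mathbb R^n .$$

The standard method is the lasso,

$$\hat\beta\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1\Big\}.$$

For i.i.d. Gaussian covariates, Wainwright [22] showed that it recovers the signs of a strong $k$-sparse signal above the threshold $n=2k\log(d-k)$ and fails below it.

Mesforush and Parhi [16] studied linearly dependent covariates $X=AZB$. Here $Z\in\mathbb R^{n\times d}$ has i.i.d. entries, $A\in\mathbb R^{n\times n}$ mixes the rows, and $B\in\mathbb R^{d\times d}$ mixes the columns. They assume bounded mixing, a fixed penalty and signal norm, and eigenvalue and dual feasibility margins. They conclude that the lasso has no false positives with high probability, and that its squared error is universal. Under their assumptions the random part of the dual vector vanishes, so the selection threshold is never reached. This leaves the following question.

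> *Where does lasso selection break down under linearly dependent covariates, and can dependence postpone the breakdown?*

For a given support it can, since one may shrink the inactive columns. The question therefore concerns supports that the design does not know. Even then dependence might help. Correlation lowers the maximum of a Gaussian vector, and $d$ correlated columns can behave like far fewer competitors.

### 1.1 Contributions and Outline

Theorem 1 shows that this gain never materializes for Gaussian $Z$ and random signed supports. In the sparse regime, the number of false positives at full power asymptotically dominates the Poisson law of the i.i.d. design. Under linear sparsity it is of order $k$. Nothing is assumed about $A$, $B$ or the signal strength.

Theorem 2 proves universality of the sign recovery probability for strong signals, at the scale of the fluctuations of the dual vector. It needs Gaussian noise, a bounded nondegenerate $A$, and a delocalized population certificate. It needs neither a bound on $B$ nor a feasibility margin.

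Corollary 1 combines the two theorems. Section 3 computes the thresholds of the mixing families of [16]. Sections 4 and 5 contain the proofs, and the lemmas are proved in the appendices.

### 1.2 Related Work

**Selection thresholds.** The irrepresentable condition and the primal-dual witness are developed in [23, 22]. For correlated Gaussian columns, the converse in [22] has a covariance-dependent constant, which degenerates when two inactive columns are close. Further results for independent entries appear in [5, 19], and sufficient conditions for incoherent designs with random supports in [1]. Su, Bogdan and Candès [21] proved that false discoveries are unavoidable under linear sparsity for i.i.d. Gaussian designs. Theorem 1(c) gives the full-power form of this phenomenon for every covariance, at each deterministic penalty.

**Dependent designs.** Correlation can improve lasso prediction [8], and its effect on the risk of Gaussian designs is described in [2, 9]. Universality theorems for independent and dependent designs [7, 13, 15, 17] control risks and other averaged quantities. Sign recovery instead depends on the largest of $d$ dual coordinates.

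**Methods.** Problem (2.1) below is the limit problem of Knight and Fu [10]. Lemma 1 is a double count in the spirit of the sampling lemma [6] and of Nazarov's argument for Gaussian perimeter [18]. Lemma 3 adapts margin bounds [12], and Lemma 4 is a greedy argument of the kind in [20]. The proof of Theorem 2 uses the smooth maximum of [3], together with the interpolation and third-order cancellation of [11].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_E$ for orthogonal projection onto $E$, and $\bar\Phi$ for the standard normal tail. The matrix $G$ has i.i.d. standard normal entries. We set $s=\operatorname{sign}(\beta^\star)$, $S=\operatorname{supp}(s)$, $K=|S|$ and $H=A^\top A$. Constants $c,C>0$ may change from line to line.

## 2. Main Results

**Assumption 1.** The entries of $s$ are i.i.d., equal to $1$ and $-1$ with probability $k/(2d)$ each and to $0$ otherwise. The magnitudes of the nonzero coefficients are arbitrary. The variables $s,Z,\xi$ are independent, and $A,B$ and $\lambda>0$ are deterministic. As $n\to\infty$, we have $k\ge\sqrt n$, $d\ge2k$ and $\log d=k^{o(1)}$.

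**Assumption 2.** The entries of $Z$ are i.i.d. with mean zero, unit variance and bounded sub-Gaussian norm. We have $\|A\|\le C$ and $\operatorname{tr}H\ge cn$. The noise is $\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, independent of $Z$.

If the lasso solution is unique and $\operatorname{sign}(\hat\beta_S)=s_S$, let $\mathrm{FP}=\|\hat\beta_{S^c}\|_0$. Otherwise let $\mathrm{FP}=\infty$. Sign recovery is the event $\mathrm{FP}=0$.

### 2.1 Removing the Signal Magnitudes

Put $\eta=\xi/(n\lambda)$ and

$$Q_s(h)=\tfrac12\|\eta-Xh\|^2+f_s(h),\qquad f_s(h)=\langle s,h\rangle+\|h_{S^c}\|_1. \tag{2.1}$$

If $Q_s$ has a unique minimizer $\hat h$, let $V=\|\hat h_{S^c}\|_0$. Otherwise let $V=\infty$. Note that $V<\infty$ forces $X_S$ to be injective, since $Q_s$ is affine along its kernel.

Near any $\beta=\beta^\star+n\lambda h$ with correct signs on $S$, the lasso objective equals $n\lambda^2Q_s(h)$ plus a constant. A strict local minimizer of a convex function is its unique minimizer. Hence

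$$\mathrm{FP}\ge V,\qquad\text{with equality if } \min_{i\in S}|\beta_i^\star|>n\lambda\|\hat h\|_\infty .$$

Since $\hat h$ does not depend on the magnitudes, lower bounds on $V$ apply to all signals. Exact results for $V$ apply to all sufficiently strong signals.

The primal-dual witness is

$$v=X_S(X_S^\top X_S)^{-1}s_S+(I-\Pi_{\operatorname{range}X_S})\eta .$$

All minimizers of $Q_s$ share the values of $Xh$ and $f_s(h)$. The optimality conditions therefore give

$$V=0\iff f_s>0\text{ on }\ker X\setminus\{0\}\ \text{ and }\ \|X^\top v\|_\infty\le1. \tag{2.2}$$

When $B_S$ is injective, we write $E=\operatorname{range}B_S$ and call $w=B_S(B_S^\top B_S)^{-1}s_S$ the population certificate.

### 2.2 Optimality and Universality Results

Define

$$\mu=2(d-k)\,\bar\Phi\Big(\sqrt{\tfrac{n-k}{k}}\Big),\qquad n_A=\frac{(\operatorname{tr}H)^2}{\operatorname{tr}H^2}\le n .$$

**Theorem 1.** Suppose Assumption 1 holds and $Z=G$. Let $A$, $B$ and the law of $\xi$ be arbitrary.

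(a) If $k=o(n)$, then for every fixed $m\ge0$,
$$\mathbb P(V\le m)\le\mathbb P(\mathrm{Poisson}(\mu)\le m)+o(1).$$

(b) If $k=o(n)$ and $\mu\to\infty$, then for every fixed $\epsilon\in(0,\frac12)$,
$$\mathbb P\big(V\le(1-\epsilon)\min\{\mu,k^{1-\epsilon}\}\big)\to0 .$$

(c) If $n,d\le C_0k$, then $\mathbb P(V\le c_0k)\to0$ for some $c_0>0$ depending only on $C_0$.

(d) Equality holds in (a) if $A,B$ are orthogonal and $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2/\lambda^2=o(k/\log d)$.

For example, if $n=2tk\log d$ with $t\in(0,1)$ fixed, every such design has $V\ge\min\{d^{1-t},k\}^{1-o(1)}$ with probability tending to one.

**Theorem 2.** Suppose Assumption 2 holds and $\log d=n^{o(1)}$. Let $s$, $B$ and $\lambda$ be deterministic, with $1\le K=o(n)$ and $B_S$ injective. Assume that, for a fixed $c_1>0$,

$$\|w\|_\infty\le n^{-c_1}\|w\|. \tag{2.3}$$

Then $\mathbb P_Z(V=0)-\mathbb P_G(V=0)\to0$.

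If moreover $f_s>0$ on $\ker B\setminus\{0\}$, as holds for invertible $B$, then both probabilities equal

$$\mathbb P\big(\|B^\top(w+\tau\Pi_{E^\perp}g)\|_\infty\le1\big)+o(1).$$

Here $g$ is a standard Gaussian vector, and $\tau$ is independent of $g$ with

$$\tau^2=(1+o_{\mathbb P}(1))\Big(\frac{\|w\|^2}{n_A}+\frac{\sigma^2\operatorname{tr}H}{n^2\lambda^2}\Big). \tag{2.4}$$

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $k=o(n)$. Suppose that $B_S$ has condition number at most $k^{1/3}$ with probability tending to one. Fix $\epsilon\in(0,1)$.

(i) $\mathbb P(V=0)\le e^{-\mu}+o(1)$, with equality for $A,B,\sigma,\lambda$ as in Theorem 1(d).

(ii) If $n_A\le(2-\epsilon)k\log d$, then $\mathbb P(V=0)\to0$.

(iii) If $n_A\ge(2+\epsilon)k\log d$, $B$ is orthogonal and $\sigma^2/\lambda^2=o(k)$, then $\mathbb P(V=0)\to1$.

**Remark 1.** Choosing $\lambda$ from the data cannot restore consistency. By (2.2), the set of $\eta$ for which $V=0$ is convex. So if both $\xi$ and $-\xi$ admit a penalty with $V=0$, then $V=0$ at $\eta=0$. For symmetric noise, in the settings of Theorem 1(a) and Corollary 1, some penalty recovers the signs with probability at most $(1+e^{-\mu})/2+o(1)$.

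**Remark 2.** Condition (2.3) cannot be dropped. Take $A=I$, $\sigma=0$, $d=2$ and $S=\{1\}$, with columns $B_1=(1,1)/\sqrt2$ and $B_2=(1-n^{-1/2})B_1+(1,-1)/\sqrt2$. Then $\mathbb P(V=0)$ tends to $1$ for Rademacher entries and to $1-\bar\Phi(1)$ for Gaussian entries.

## 3. Instantiations of the Results

The theorems hold along every admissible sequence, so their errors are uniform. Random mixing matrices independent of $(s,Z,\xi)$ are therefore covered by conditioning. In this section Assumptions 1 and 2 hold, $k=o(n)$, $d\asymp n$ and $\sigma=0$. A *threshold parameter* is a quantity $T$ such that $\mathbb P(V=0)\to1$ if $\limsup T<1$ and $\mathbb P(V=0)\to0$ if $\liminf T>1$.

### 3.1 Orthogonal Transforms

Let $B=U\operatorname{diag}(d_j)$ with $U$ orthogonal and $c\le d_j\le C$. Suppose that, for each $\epsilon>0$, a nonvanishing fraction of the $d_j$ lie within $\epsilon$ of the largest. In Theorem 2 the inactive coordinates are $\tau d_j$ times independent standard normals, and $\|w\|^2=\sum_{j\in S}d_j^{-2}$. Hence

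$$T=\frac{2k\log d}{n_A}\cdot\max_jd_j^2\cdot\frac1d\sum_jd_j^{-2}.$$

### 3.2 Gaussian and Uniformly Random Orthogonal Mixing

Let $\Sigma=B^\top B$ be invertible with an orthogonally invariant law, and put $m_r=d^{-1}\operatorname{tr}\Sigma^r$. Suppose that $\|\Sigma\|\le C$ with probability tending to one, and that $m_1,m_2$ have positive deterministic limits. The concentration bound in [16, Appendix C] gives $\|(\Sigma^r)_{SS}-m_rI\|\to0$ in probability for $r=1,2$. As in Corollary 1, Theorem 2 then lets us take $Z=G$.

By invariance, $X_{S^c}^\top v$ has a uniform direction. Its squared norm is

$$(1+o_{\mathbb P}(1))\big(\|B_{S^c}^\top w\|^2+\tau^2dm_1\big)=(1+o_{\mathbb P}(1))\,k\Big(\frac{m_2}{m_1^2}-1+\frac d{n_A}\Big).$$

The costs of row and column dependence thus add:

$$T=2k\log d\,\Big(\frac1{n_A}+\frac{m_2/m_1^2-1}{d}\Big).$$

For square Gaussian $A$ and $B$, this is $T=2k\log d\,(2/n+1/d)$.

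## 4. Proof of Theorem 1

Call $i\in S$ an *overshoot* if $s_i\hat h_i>0$, and let $N$ be the number of overshoots. If an overshoot is deleted from the signal, it becomes a false positive and nothing else changes. We show that overshoots are frequent for every $A$ and $B$. Outcomes with few false positives are then outnumbered by outcomes with more.

### 4.1 Auxiliary Lemmas

The first lemma is exact and holds for every matrix.

**Lemma 1.** Fix $X$ and $\eta$, and draw $s$ as in Assumption 1. For every $m\ge0$,

$$(m+1)\,\mathbb P(V=m+1)=\frac{2(d-k)}k\,\mathbb E\big[N\mathbf 1_{V=m}\big].$$

The second lemma isolates randomness that moves the active coefficients without changing the false positives. On $\{V<\infty,\ K\ge2\}$, let $L=E\cap w^\perp$, and write $B\hat h=x_L+x_\perp$ with $x_L\in L$ and $x_\perp\perp L$. Let $\mathcal F$ be the $\sigma$-algebra generated by $s,\eta,V,\hat h_{S^c},x_\perp$ and $\|x_L\|$.

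**Lemma 2.** Under the hypotheses of Theorem 1, $B\hat h\neq0$ almost surely on this event. Given $\mathcal F$, the vector $x_L$ is uniform on a sphere in $L$. Moreover,

$$\mathbb P\big(V<\infty,\ \|x_\perp\|>\theta\|x_L\|\big)\to0$$

for $\theta=4\sqrt{n/k}$. If $k=o(n)$, the same holds for $\theta=(1+k^{-1/4})\sqrt{(n-k)/k}$.

The remaining two lemmas show that the other terms cannot align too well with random signs. Write $[t]$ for the truncation of $t$ to $[-2,2]$.

**Lemma 3.** Let $u_1,\dots,u_K$ have norm at most one. Let $\mathcal L\subset\mathbb R^K$ be a subspace of dimension at most $D$, where $1\le D\le K$. For independent uniform signs $s_i$ and $t\ge0$, with probability at least $1-e^{-t}$,

$$\sup_{\|z\|\le1,\ \ell\in\mathcal L}\ \frac1K\sum_{i=1}^Ks_i\big[\sqrt K\langle u_i,z\rangle+\ell_i\big]\le1+C\sqrt{\frac{D\log(eK/D)+t}K}.$$

**Lemma 4.** Let $u_1,\dots,u_K,\omega$ be unit vectors and $0<\delta<1$. Some subspace $U$ spanned by at most $2+\log(1/\delta)/\log(1+\delta)$ of the $u_i$ satisfies

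$$\operatorname{dist}(u_i,U)\le(1+\delta)\operatorname{dist}(u_i,\mathbb R\omega)\quad\text{for all }i.$$

### 4.2 A Ratio Inequality

**Proposition 1.** Under the hypotheses of Theorem 1, let $3\le\theta=k^{o(1)}$, and let $D\in[\sqrt k,k/4]$ be an integer. Put $\varepsilon=\sqrt{(D/k)\log(ed/D)}$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that, for all $m\le D$,

$$(m+1)\,\mathbb P(V=m+1)\ge\mu'\,\mathbb P\big(V=m,\ \|x_\perp\|\le\theta\|x_L\|,\ \mathcal E\big),$$

where $\mu'=(1-o(1))\,2(d-k)\bar\Phi(\theta)\,(1-C\theta^2\varepsilon)$.

*Proof.* Let $(y_i)_{i\in S}$ be the basis of $E$ dual to the columns of $B_S$, and put $u_i=y_i/\|y_i\|$. These vectors depend on $S$ but not on the signs. The event $\mathcal E$ will depend only on $s$, and we include $|K-k|\le k^{2/3}$ in it.

Work on $\{V=m,\ \|x_\perp\|\le\theta\|x_L\|\}$, where $x_L\ne0$ almost surely. Let $F=\operatorname{supp}\hat h_{S^c}$, and define the $\mathcal F$-measurable vectors

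$$z=-\frac{x_\perp}{\theta\|x_L\|},\qquad \ell=\frac{B_F\hat h_F}{\theta\|x_L\|}.$$

Then $\|z\|\le1$. Since $\hat h_i=\langle y_i,B\hat h-B_F\hat h_F\rangle$, the index $i$ is an overshoot exactly when

$$s_i\langle u_i,x_L/\|x_L\|\rangle>\theta s_i\langle u_i,z+\ell\rangle. \tag{4.1}$$

Apply Lemma 4 with $\omega=w/\|w\|$ and $\delta=k^{-1/4}$. For large $k$ it gives a subspace $U$, spanned by at most $\sqrt k$ of the $u_i$, such that

$$\nu_i:=\operatorname{dist}(u_i,U)\le(1+\delta)\|\Pi_Lu_i\| .$$

By linear independence, $\nu_i=0$ only for the spanning indices. Set $t_i=0$ for those indices, and otherwise set

$$t_i=\frac{\sqrt K\,s_i\langle u_i,z+\ell\rangle}{\nu_i}=s_i\Big(\sqrt K\Big\langle\frac{\Pi_{U^\perp}u_i}{\nu_i},z\Big\rangle+\frac{\sqrt K\langle u_i,\Pi_Uz+\ell\rangle}{\nu_i}\Big).$$

For fixed $(S,U,F)$ this has the form in Lemma 3, with a subspace of dimension at most $2D$. Given $S$, there are at most $(ed/D)^{2D}$ pairs $(U,F)$ with $|F|\le D$. Take $t=3D\log(ed/D)$ in Lemma 3 and use a union bound. This defines $\mathcal E$, and on it

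$$\frac1K\sum_{i\in S}[t_i]\le1+C\varepsilon. \tag{4.2}$$

Let $\zeta$ be $\sqrt K$ times a coordinate of a uniform unit vector in $L$. By (4.1) and Lemma 2, an index with $\nu_i>0$ is an overshoot with conditional probability at least $\mathbb P(\zeta>(1+\delta)\theta(t_i)_+)$. The density of $\zeta$ is $1+o(1)$ times the standard normal density on $[0,k^{1/5}]$. Uniformly for $t_i\le2$, the bound is therefore at least $(1-o(1))\bar\Phi(\theta(t_i)_+)$.

Put $\rho=-\theta\bar\Phi'(\theta)/\bar\Phi(\theta)\in[\theta^2,\theta^2+1]$. For all real $t$,

$$\bar\Phi(\theta t_+)\mathbf 1_{t\le2}\ge\bar\Phi(\theta)\big(1+\rho(1-[t])\big).$$

On $[0,2]$ this is the tangent inequality for the convex function $\bar\Phi$. For $t>2$ the right side is negative, and for $t<0$ it is below $1/2$ because $\theta\ge3$.

Now sum over $i$ and use (4.2). The spanning indices cost at most $\sqrt k(1+\rho)\bar\Phi(\theta)$, so

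$$\mathbb E[N\mid\mathcal F]\ge(1-o(1))\,k\,\bar\Phi(\theta)(1-C\theta^2\varepsilon).$$

Lemma 1, averaged over $X$ and $\eta$, completes the proof. ∎

### 4.3 Proof of the Theorem

For (a), (b) and (d), take $\theta=(1+k^{-1/4})\sqrt{(n-k)/k}$. Whenever $\mu$ is bounded away from zero, $\theta^2=O(\log d)$, and so $2(d-k)\bar\Phi(\theta)=(1+o(1))\mu$.

*Parts (b) and (c).* For (b), take $D=\lceil k^{1-\epsilon}\rceil$, so that $\mu'=(1-o(1))\mu$. For (c), take $\theta=4\sqrt{C_0}$ and $D=\lfloor c_2k\rfloor$, with $c_2$ so small that $C\theta^2\varepsilon\le1/4$. Then $\mu'\ge k\bar\Phi(\theta)$ for large $k$.

In both cases, sum Proposition 1 over $m<j\le D$. With Lemma 2 this gives

$$\mu'\big(\mathbb P(V\le j-1)-o(1)\big)\le j\,\mathbb P(V\le j).$$

Fix $\epsilon'>0$, and let $M\to\infty$ be an integer with $M\le\min\{D,(1-\epsilon')\mu'\}$. Iterating from $j=M$ gives

$$\mathbb P(V\le M-r)\le(1-\epsilon')^r+o(1)$$

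for every fixed $r$. Hence $\mathbb P(V\le(1-\epsilon')M)\to0$, which proves both parts.

*Part (a).* Pass to a subsequence along which $\mu\to\mu_\infty\in[0,\infty]$ and $\mathbb P(V=m)\to p_m$ for every $m$. The case $\mu_\infty=0$ is trivial, and the case $\mu_\infty=\infty$ follows from (b).

Otherwise, Proposition 1 with $D=\lceil\sqrt k\rceil$ gives $(m+1)p_{m+1}\ge\mu_\infty p_m$. Thus $p_m/\pi_m$ is nondecreasing, where $\pi_m=e^{-\mu_\infty}\mu_\infty^m/m!$. Consequently,

$$\frac{\sum_{j\le m}p_j}{\sum_{j\le m}\pi_j}\le\sum_{j\ge0}p_j\le1 .$$

*Part (d).* Here $X$ has i.i.d. Gaussian entries, so

$$\mathbb P(V=0)=\mathbb E\big(1-2\bar\Phi(1/\|v\|)\big)^{d-K}+o(1).$$

Also,

$$\|v\|^2=\frac K{\chi^2_{n-K+1}}+O_{\mathbb P}\Big(\frac{\sigma^2}{n\lambda^2}\Big)=\frac k{n-k}\Big(1+o_{\mathbb P}\Big(\frac1{\log d}\Big)\Big).$$

Hence $\mathbb P(V=0)=e^{-\mu}+o(1)$. If $0<\mu_\infty<\infty$, then $p_0=\pi_0$. Monotonicity of $p_m/\pi_m$ and $\sum p_m\le1$ then force $p_m=\pi_m$ for all $m$. The cases $\mu_\infty\in\{0,\infty\}$ are immediate. ∎

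## 5. Proofs of Theorem 2 and Corollary 1

We compare $Z$ and $G$ through one smooth test function. It records both dual feasibility and the delocalization that the comparison itself needs.

### 5.1 Auxiliary Lemmas

We may assume $c_1\le1/4$. Put $\delta=n^{-c_1}$, $\kappa=n^{c_1/100}$ and $\Lambda^2=\|w\|^2+\sigma^2/\lambda^2$. Let the columns of $O$ be an orthonormal basis of $E$, and let $Y=AZO/\sqrt n$. Define

$$\mathcal K=\begin{pmatrix}I&Y\\Y^\top&0\end{pmatrix},\quad \mathcal J=\begin{pmatrix}A^\top&0\\0&O\end{pmatrix},\quad \mathcal Z=\frac1{\sqrt n}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad R=\mathcal J\mathcal K^{-1}\mathcal J^\top .$$

The index $a$ runs over the first block of $\mathbb R^{n+d}$, and $b$ over the second. Let $J=\{j:B_j\notin E\}$. For $j\in J$, let $z_j$ be the unit vector along $\Pi_{E^\perp}B_j$, placed in the second block. Set

$$q=\Lambda^{-1}\mathcal J\mathcal K^{-1}\binom{\sqrt n\,\eta}{O^\top w},\qquad p_j=(I-R\mathcal Z)z_j,\qquad F_j=\sqrt n\,z_j^\top\mathcal Zq .$$

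The first block of $q$ is $\sqrt nA^\top v/\Lambda$, and $\Pi_EZ^\top A^\top v=w$. Therefore

$$(X^\top v)_j=\langle B_j,w\rangle+\Lambda n^{-1/2}\|\Pi_{E^\perp}B_j\|\,F_j , \tag{5.1}$$

with no second term when $j\notin J$.

Write $\partial=\partial/\partial Z_{ab}$ and $\Delta=e_ae_b^\top+e_be_a^\top$. For any fixed vector $e$, differentiation gives

$$\partial x=-n^{-1/2}R\Delta x\quad\text{for }x\in\{q,p_j,Re\},\qquad \partial F_j=p_j^\top\Delta q. \tag{5.2}$$

Let $\mathcal D$ be the event on which the following hold:

- the singular values of $Y$ lie in $[c,C]$;
- $\max_j\|\mathcal Zz_j\|\le C$ and $\sqrt n\|\eta\|\le2\Lambda$;
- $\max_{a,b}|Z_{ab}|\le\kappa$.

On $\mathcal D$ we have $\|R\|,\|q\|,\|p_j\|\le C$ and $\|R\|_F^2\le Cn$.

**Lemma 5.** Under the hypotheses of Theorem 2, $\mathbb P(\mathcal D^c)\le e^{-c\kappa^2}$ for large $n$. If $Z=G$, the following also hold.

(i) The variable $\tau=\|A^\top v\|$ satisfies (2.4), and $F_j=(\sqrt n\,\tau/\Lambda)\langle z_j,g\rangle$ for a standard Gaussian vector $g$ independent of $\tau$.

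(ii) There are bounded deterministic numbers $r_a$ with the following property. For $e=n^{-1/2}(r,0)$, with probability tending to one, all the quantities

$$q_a,\quad q_b,\quad R_{aa}-r_a,\quad e^\top q,\quad e^\top p_j \tag{5.3}$$

are at most $C_2\delta$ in absolute value, for a constant $C_2$.

**Lemma 6.** Let $p,\tilde q$ satisfy the first rule in (5.2), and let $T$ satisfy $\partial T=\kappa\,p^\top\Delta\tilde q$ for every entry. Fix a point of $\mathcal D$ at which $\|p\|,\|\tilde q\|\le C$ and

$$\|\tilde q\|_\infty\le C\delta,\qquad \Big|\sum_aR_{aa}\tilde q_a\Big|+\|\tilde q\|\,\Big|\sum_aR_{aa}p_a\Big|\le C\delta\sqrt n. \tag{5.4}$$

Let $T^{[m]}_{ab}$ be the supremum of $|\partial^mT|$ as the single entry $Z_{ab}$ ranges over $[-\kappa,\kappa]$. Then

$$\sum_{a,b}(\partial T)^2\le C\kappa^2,\qquad\sum_{a,b}(\partial^2T)^2\le C\kappa^2\delta^2,\qquad\Big|\sum_{a,b}\partial^3T\Big|\le C\kappa\delta,$$

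$$\max_{a,b}T^{[1]}_{ab}\le C\kappa^2\delta,\qquad\sum_{a,b}\sum_{m=1}^4\big(T_{ab}^{[m]}\big)^{4/m}\le C\kappa^8\delta^{1/3}.$$

Condition (5.4) holds automatically when $\|\tilde q\|\le C\delta$.

### 5.2 Proof of Theorem 2

*Step 1: reduction to a box.* Suppose $f_s(h)\le0$ for some nonzero $h\in\ker B$, or $|\langle B_j,w\rangle|>1$ for some $j\notin J$. Then both probabilities vanish by (2.2). Otherwise we claim that, on $\mathcal D$,

$$\max_{j\in J}|(X^\top v)_j|<1\ \Longrightarrow\ V=0\ \Longrightarrow\ \max_{j\in J}|(X^\top v)_j|\le1 .$$

Only the first implication needs proof. If $Xh=0$ and $f_s(h)\le0$, then

$$0\ge f_s(h)-\langle X^\top v,h\rangle\ge\sum_{j\notin S}\big(1-|(X^\top v)_j|\big)|h_j| .$$

So $h_J=0$ and $Bh\in E$. Since $AZ$ is injective on $E$, we get $Bh=0$, and hence $h=0$.

By (5.1), it now suffices to compare the probabilities of boxes $\{\pm F_j\le x_j^\pm\text{ for all }j\in J\}$, uniformly in the thresholds.

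*Step 2: the test function.* Fix a constant $C_3$. Let $(T_l)$ list the functions $\kappa(\pm F_j-x_j^\pm)$, together with the auxiliary functions $\kappa(\pm f/\delta-C_3)$ for $f$ in (5.3). There are $M\le C(n+d)$ of them.

Take a smooth $\psi:\mathbb R\to[0,1]$, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Define

$$\Psi=\psi\Big(\log\sum_le^{T_l}\Big),\qquad \pi_l=\frac{e^{T_l}}{\sum_{l'}e^{T_{l'}}},$$

with $\Psi=0$ if $\mathcal K$ is singular. Then

$$\mathbf 1\{\max_lT_l\le-\log M\}\le\Psi\le\mathbf 1\{\max_lT_l\le1\}. \tag{5.5}$$

Fix a point of $\mathcal D$. Let $\varphi_{ab}(x)$ be the value of $\Psi$ when $Z_{ab}$ is replaced by $x$. We claim that

$$\Big|\sum_{a,b}\varphi_{ab}'''(Z_{ab})\Big|+\sum_{a,b}\sup_{|x|\le\kappa}|\varphi^{(4)}_{ab}(x)|\le C\kappa^8\delta^{1/3}. \tag{5.6}$$

By (5.2), each auxiliary function fits Lemma 6 with $\|\tilde q\|\le C/(\delta\sqrt n)\le C\delta$. It therefore changes by $O(\kappa^3\delta)=o(1)$ along a single entry. If some auxiliary function exceeds $2$, every $\varphi_{ab}$ vanishes on $[-\kappa,\kappa]$, and (5.6) is trivial.

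Otherwise all quantities in (5.3) are $O(\delta)$. This gives (5.4) for each pair $(p_j,q)$, so Lemma 6 applies to every $T_l$. In particular, the weights $\pi_l$ change by a bounded factor along a single entry.

Write $\langle\cdot\rangle$ for the $\pi$-average at the fixed point. The chain rule, with the Hölder and Young inequalities, gives

$$\big|\varphi_{ab}'''(Z_{ab})-\psi'\langle\partial^3T\rangle\big|\le C\langle|\partial T|^3\rangle+C\langle(\partial T)^2\rangle^{1/2}\langle(\partial^2T)^2\rangle^{1/2},$$

$$\sup_{|x|\le\kappa}|\varphi_{ab}^{(4)}(x)|\le C\sum_{m=1}^4\big\langle(T_{ab}^{[m]})^{4/m}\big\rangle .$$

Neither $\psi'$ nor the weights depend on $(a,b)$. Summing over the entries and applying Lemma 6 proves (5.6).

*Step 3: interpolation.* Independently for each entry, let $Z^t_{ab}$ equal $Z_{ab}$ with probability $t$, and $G_{ab}$ otherwise. This matrix satisfies Assumption 2 uniformly in $t$. With $\varphi_{ab}$ formed at $Z^t$,

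$$\frac d{dt}\mathbb E\Psi(Z^t)=\sum_{a,b}\mathbb E\big[\varphi_{ab}(Z')-\varphi_{ab}(G')\big],$$

where $Z'$ and $G'$ are fresh copies of an entry of $Z$ and of $G$.

The event $\mathcal D^c$ and the tails $|Z'|,|G'|>\kappa$ contribute at most $n^Cd\,e^{-c\kappa^2}=o(1)$. On $\mathcal D$, expand each $\varphi_{ab}$ at zero through third order. The terms of order at most two cancel. Moving the third derivative from $0$ to $Z^t_{ab}$ costs at most $\kappa\sup|\varphi_{ab}^{(4)}|$. By (5.6),

$$|\mathbb E\Psi(Z)-\mathbb E\Psi(G)|\le C\kappa^9\delta^{1/3}+o(1)=o(1). \tag{5.7}$$

*Step 4: removing the smoothing.* First omit the $F_j$ from the list and take $C_3=C_2+1$. Since $\log M=o(\kappa)$, Lemma 5(ii) gives $\mathbb E\Psi(G)\to1$. By (5.5) and (5.7), the quantities (5.3) are then at most $(C_2+2)\delta$ for $Z$ as well, with probability tending to one.

Now restore the $F_j$ and take $C_3=C_2+3$. By (5.5) and (5.7), a box probability for $Z$ lies, up to $o(1)$, between the Gaussian probabilities of the boxes with thresholds shifted by $\pm h$. Here $h=C(\log M)/\kappa$.

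Nazarov's inequality [4, Lemma A.1] concerns a centered Gaussian vector with at most $M$ coordinates and variances bounded below. It states that shifting all upper thresholds by $h$ changes the distribution function by at most $Ch\sqrt{\log M}$. By Lemma 5(i), $\sqrt n\,\tau/\Lambda\ge c$ with probability tending to one. The inequality thus applies conditionally on $\tau$ and gives an error $o(1)$.

This proves universality. The Gaussian formula follows from (5.1) and Lemma 5(i). ∎

### 5.3 Proof of Corollary 1

Given $S$, each coordinate of $w$ is a Rademacher sum with coefficient norm at most $\|B_S^+\|$. Also $\|w\|\ge\sqrt K/\|B_S\|$. Hoeffding's inequality gives, with probability tending to one,

$$\|w\|_\infty/\|w\|\le Ck^{-1/6}\sqrt{\log d}\le n^{-1/14}.$$

Applying Theorem 2 conditionally on $s$, we may take $Z=G$. Part (i) is then Theorem 1(a) and (d) with $m=0$. Part (iii) follows from (2.4) and a union bound.

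For (ii), let $\omega=w/\|w\|$, and let $Y_1$ be the restriction of $AG$ to $L$. On $\{V=0\}$, $\hat h$ equals the minimizer of $Q_s$ over $\mathbb R^S$. For that minimizer,

$$x_\perp=\alpha\omega,\qquad x_L=Y_1^+\eta-\alpha Y_1^+AG\omega .$$

The scalar $\alpha$ depends on $\eta$ only through its component orthogonal to the range of $Y_1$.

By (E.1) below, $\|Y_1^+AG\omega\|^2=(1+o_{\mathbb P}(1))k/n_A$. Given $(s,G,\alpha)$, the vector $Y_1^+\eta$ is zero or is centered Gaussian with asymptotically scalar covariance. It is therefore asymptotically orthogonal to $Y_1^+AG\omega$. Hence

$$\|x_\perp\|\le(1+o_{\mathbb P}(1))\sqrt{n_A/k}\,\|x_L\|.$$

Apply Proposition 1 with $m=0$, $D=\lceil\sqrt k\rceil$ and $\theta^2=(2-\epsilon/2)\log d$. Then $\mu'\to\infty$, and $\mathbb P(V=0)\le1/\mu'+o(1)\to0$. ∎

## 6. Conclusion

For sparse signals with random support and signs, no linear mixing of Gaussian covariates asymptotically improves on the Poisson law of false positives of the i.i.d. design. Under the conditions of Corollary 1, the bound on sign recovery extends to sub-Gaussian latent variables, and the best threshold for a given row mixing is $n_A=2k\log d$.

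Three questions are not settled here: the counts $m\ge1$ for non-Gaussian $Z$, unrestricted mixing for non-Gaussian $Z$, and selection at less than full power.

## A. Proof of Lemma 1

Suppose $V(s)=m$ and $i$ is an overshoot. Obtain $s'$ from $s$ by setting coordinate $i$ to zero. Since $s_i\hat h_i>0$, the functions $Q_s$ and $Q_{s'}$ agree near $\hat h$. So $\hat h$ is also the unique minimizer of $Q_{s'}$, and $V(s')=m+1$.

Conversely, suppose $V(s')=m+1$, and let $i$ be any of the $m+1$ indices with $s_i'=0$ and $\hat h_i\neq0$. Setting $s_i=\operatorname{sign}\hat h_i$ reverses the construction.

This is a bijection between the pairs $(s,i)$ and $(s',i)$. The probability of $s'$ is $2(d-k)/k$ times that of $s$, and summing gives the identity. ∎

## B. Proof of Lemma 2

Condition on $s$ and $\eta$. We may assume $2\le K\le n$ and that $B_S$ is injective.

If $B\hat h=0$, then $Q_s(t\hat h)$ is affine in $t\ge0$, so uniqueness forces $\hat h=0$. This requires $X_S^\top\eta=s_S$, which has probability zero because the left side is centered Gaussian.

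Let $\mathcal N=\{h\in\mathbb R^S:\langle s,h\rangle=0\}$. The function $f_s$ is invariant under translation by $\mathcal N$, and $B$ maps $\mathcal N$ bijectively onto $L$. We can therefore parametrize $h$ by its class modulo $\mathcal N$ together with $x_L=\Pi_LBh$. The class determines $f_s(h)$, $h_{S^c}$ and $x_\perp=\Pi_{L^\perp}Bh$.

Let $G_1$ and $G_2$ be the restrictions of $G$ to $L$ and $L^\perp$. Composing $G_1$ with an orthogonal map of $L$ preserves the law of $G$. It rotates the optimal $x_L$ and leaves the generators of $\mathcal F$ unchanged. This proves conditional uniformity.

Next write $G_2=G_1M+G_2'$ with $M=G_1^+G_2$. Given $G_1$, the matrices $M$ and $G_2'$ are independent, and

$$GBh=G_1(x_L+Mx_\perp)+G_2'x_\perp .$$

After the substitution $x'=x_L+Mx_\perp$, the objective no longer involves $M$. Hence $V$ and the optimal $x_\perp,x'$ are functions of $(G_1,G_2')$.

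The desired inequality is trivial if $x_\perp=0$. Otherwise, given $(G_1,G_2')$, the vector $\gamma=Mx_\perp/\|x_\perp\|$ has law $\mathcal N(0,(G_1^\top G_1)^{-1})$. Since $x_L=x'-Mx_\perp$,

$$\|x_L\|/\|x_\perp\|\ge\operatorname{dist}(\gamma,\mathbb Rx').$$

The square of the right side stochastically dominates $\chi^2_{K-2}/\|G_1\|^2$. With probability tending to one, $\|G_1\|\le3\sqrt n$ and $K=(1+o(1))k$. This gives the first value of $\theta$.

If $k=o(n)$, then $\|\gamma\|^2$ has the law of $\chi^2_{K-1}/\chi^2_{n-K+2}$. Its component along $x'$ has squared length $O_{\mathbb P}(1/n)$. The squared distance is therefore $\frac k{n-k}(1+O_{\mathbb P}(k^{-1/2}))$, which gives the second value of $\theta$. ∎

## C. Proof of Lemma 3

The matrix with rows $u_i$ has squared Frobenius norm at most $K$. Remove its top $D$ singular components and add their left singular vectors to $\mathcal L$. This can only increase the supremum. The rows still have norm at most one, the operator norm is now at most $\sqrt{K/D}$, and $\dim\mathcal L\le2D$.

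For each $\|z\|\le1$, at most $D$ indices have $\sqrt K|\langle u_i,z\rangle|>K/D$. Truncate each $\ell_i$ to $[-3K/D,3K/D]$ and round it down to a multiple of $D/K$. This changes the average by at most $5D/K$.

The rounded vector is determined by the position of $\ell$ relative to $CK^3/D^2$ hyperplanes in $\mathcal L$. There are therefore at most $(CK/D)^{6D}$ rounded vectors.

Fix one of them. The contraction principle [14, proof of Theorem 4.12] states that

$$\mathbb E\sup_{t\in T}\sum_is_i\phi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_is_it_i$$

for 1-Lipschitz functions $\phi_i$. It bounds the expected supremum over $z$ by $K^{-1/2}\,\mathbb E\|\sum_is_iu_i\|\le1$.

Changing one sign changes the supremum by at most $4/K$. By the bounded differences inequality, the supremum exceeds $1+x$ with probability at most $e^{-Kx^2/8}$. A union bound finishes the proof. ∎

## D. Proof of Lemma 4

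Let $\rho_i=\operatorname{dist}(u_i,\mathbb R\omega)$ and $\rho_*=\min_i\rho_i$. Start with $U$ spanned by a minimizing $u_i$, so that $\operatorname{dist}(\omega,U)=\rho_*$.

At any stage put $P=\Pi_{U^\perp}$. Then $Pu_i=\langle u_i,\omega\rangle P\omega+\epsilon_i$ with $\|\epsilon_i\|\le\rho_i$. Suppose some $i$ has $\|Pu_i\|>(1+\delta)\rho_i$. Then $\|P\omega\|>\delta\rho_*$, and the sine of the angle between $Pu_i$ and $P\omega$ is less than $1/(1+\delta)$. Adding $u_i$ to $U$ multiplies $\|P\omega\|$ by this sine.

After $r$ additions, $\|P\omega\|\le(1+\delta)^{-r}\rho_*$. No violating index can remain once $(1+\delta)^{-r}\le\delta$. ∎

## E. Proof of Lemma 5

The Hanson–Wright inequality and a net of size $9^K$, as in [16, Lemmas 2 and 3], give the following. For $r=1,2$ and fixed $\epsilon>0$,

$$\mathbb P\big(\|O^\top Z^\top H^rZO-(\operatorname{tr}H^r)I\|>\epsilon n\big)\le e^{-c_\epsilon n}. \tag{E.1}$$

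The other conditions defining $\mathcal D$ fail with probability at most $(d+1)e^{-cn}+2nd\,e^{-c\kappa^2}$. This proves the first claim.

Now let $Z=G$. Put $\Gamma=Y^\top Y$ and $P=I-Y\Gamma^{-1}Y^\top$. Then

$$\mathcal K^{-1}=\begin{pmatrix}P&Y\Gamma^{-1}\\\Gamma^{-1}Y^\top&-\Gamma^{-1}\end{pmatrix},\qquad v=P\eta+n^{-1/2}Y\Gamma^{-1}O^\top w .$$

(i) The vector $v$ depends only on $(GO,\eta)$, which is independent of $G\Pi_{E^\perp}$. This gives the representation of $F_j$.

By (E.1), the second term of $v$ contributes $(1+o_{\mathbb P}(1))\|w\|^2/n_A$ to $\|A^\top v\|^2$. Since $\operatorname{tr}(PAA^\top)=\operatorname{tr}H-O(K)$, the first term contributes $(1+o_{\mathbb P}(1))\sigma^2\operatorname{tr}H/(n\lambda)^2$. The cross term is conditionally Gaussian, of relative size $O_{\mathbb P}(n^{-1/2})$.

(ii) On the set where the singular values of $Y$ lie in $[c,C]$, the matrix $\mathcal K^{-1}$ is a $C/\sqrt n$-Lipschitz function of $G$. Apply Lipschitz extension and Gaussian concentration. Each bilinear form of $\mathcal K^{-1}$ in fixed bounded vectors then lies within $n^{-1/4}$ of a bounded constant, except with probability $e^{-c\sqrt n}$. This defines $r_a$. For a form with a symmetric law, the constant is itself at most $n^{-1/4}$ in absolute value.

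Forms in $Y\Gamma^{-1}$ are odd in $G$, so they have symmetric laws. So do the forms $x^\top\Gamma^{-1}O^\top w$ with $x\perp O^\top w$, by reflection in $x$. The remaining component of $O^\top e_b$, along $O^\top w$, contributes at most $C|w_b|/\|w\|\le C\delta$ to $q_b$.

The noise contributions to $q_a$, $q_b$ and $e^\top q$ are conditionally centered Gaussian with variance at most $C/n$. The same holds for $e^\top p_j$, given $GO$. A union bound completes the proof, since $\delta\ge n^{-1/4}$. ∎

## F. Proof of Lemma 6

By (5.2), $\partial^mT=\kappa\,m!\,\gamma_m$, where

$$\gamma_m=(-n^{-1/2})^{m-1}\,p^\top\Delta(R\Delta)^{m-1}\tilde q .$$

We view $\gamma_m$ as an array indexed by $(a,b)$ and use entrywise norms. The first two arrays are

$$\gamma_1=p_a\tilde q_b+p_b\tilde q_a,\qquad \gamma_2=-n^{-1/2}\big(R_{bb}p_a\tilde q_a+R_{aa}p_b\tilde q_b+R_{ab}\gamma_1\big).$$

The bounds $\|R\|\le C$ and $\|R\|_F^2\le Cn$ give

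$$\|\gamma_1\|_2\le C,\qquad\|\gamma_1\|_\infty\le C\delta,\qquad\|\gamma_2\|_2\le C\delta .$$

The Cayley–Hamilton theorem for the $2\times2$ block of $R\Delta$ gives

$$\gamma_{m+2}=-2n^{-1/2}R_{ab}\,\gamma_{m+1}+n^{-1}(R_{aa}R_{bb}-R_{ab}^2)\,\gamma_m. \tag{F.1}$$

Both coefficient arrays have bounded $\ell^2$ norm, and their entries are $O(n^{-1/2})$ and $O(n^{-1})$ respectively. It follows that

$$\|\gamma_3\|_2+\|\gamma_4\|_2\le C\delta,\qquad\|\gamma_3\|_1\le C,\qquad\|\gamma_4\|_1+\|\gamma_5\|_1\le C\delta .$$

The third derivative requires cancellation. By (F.1) and the Cauchy–Schwarz inequality,

$$\sum_{a,b}\gamma_3=\frac1n\Big(\sum_aR_{aa}p_a\sum_bR_{bb}\tilde q_b+\sum_aR_{aa}\tilde q_a\sum_bR_{bb}p_b\Big)+O(\delta).$$

Every vector $x$ satisfies $|\sum_bR_{bb}x_b|\le C\sqrt n\|x\|$. So (5.4) makes the whole expression $O(\delta)$.

Finally, (F.1) implies $|\gamma_l|\le(C/\sqrt n)^{l-m-1}(|\gamma_m|+|\gamma_{m+1}|)$ for $l>m$. Since $\kappa=o(\sqrt n)$, the matrix $\mathcal K$ stays invertible along the entry, and the Taylor series gives

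$$T^{[m]}_{ab}\le C\kappa^2\big(|\gamma_m|+|\gamma_{m+1}|\big),\qquad m\le4 .$$

Inserting the norm bounds above proves all five estimates. For the term $m=3$, use $\sum|\gamma|^{4/3}\le\|\gamma\|_1\|\gamma\|_\infty^{1/3}$. ∎
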